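# Exceptional asymmetry coefficients in the least-squares problem for the S-function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of asymmetry coefficients for which the asymmetric S-function with a prescribed saturation level has no best least-squares fit to positive, equally spaced and equally weighted data. For increasing data whose maximum equals the saturation level, and whose first two values lie below it, the possible sets are exactly the relatively open subsets of $(0,\frac12]$ with finitely many components. Each of them occurs for data satisfying all the hypotheses of Scitovski's existence theorem of 1994. We give similar classifications for increasing data that jump over the saturation level, and for data below it with a negative trend. Consequently, no elementary formula in the asymmetry coefficient and a fixed number of statistics of the data decides existence for all sample sizes.

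*Keywords:* Nonlinear least squares; Generalized logistic function; Existence problem

## 1. Introduction

Growth towards a ceiling is commonly described by the equation

$$\frac{dy}{dt}=cy\Big[1-\Big(\frac yA\Big)^{\gamma}\Big],\qquad c>0,\quad\gamma>0. \tag{1.1}$$

Its solutions with values in $(0,A)$ are the asymmetric S-functions, or Richards functions (see [8]),

$$g(t)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad b>0. \tag{1.2}$$

Here $A$ is the saturation level and $\gamma$ is the asymmetry coefficient. The logistic function corresponds to $\gamma=1$. In the problem studied by Scitovski [9], $A$ and $\gamma$ are chosen in advance, and $b,c$ are fitted to positive observations $f_i$ by least squares.

Theorem 2.4 of [9] asserts that optimal parameters exist under three assumptions: the linear trend is positive, $f_i\le A$, and certain inequalities hold between averages of the data. Jukić and Scitovski [5] later weakened the conditions considerably. A positive trend together with $0<f_i<A$ is enough, as Lemma 2.7 below also shows. For the logistic function with free saturation level, necessary and sufficient conditions are given in [6]. The general criteria of Demidenko [2] and Jukić [4] compare the sum of squares with its limiting values at the boundary of the parameter set. To apply them, one must decide whether some parameter value reaches this existence level.

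The hypotheses in [9] involve only a few statistics of the data, and they do not involve $\gamma$. One may hope to refine such conditions, perhaps by adding a threshold for $\gamma$, until they are necessary and sufficient. In this paper we show that this cannot be done.

For equal weights and equally spaced times, we determine all possible sets of those $\gamma$ for which there is no solution, in the two cases adjoining the known result. The first is that of increasing data which reach or exceed $A$ (Theorem 2.4). The second is that of data below $A$ with a negative trend (Theorem 2.5). In both cases the solution can disappear and reappear any finite number of times, at prescribed values of $\gamma$ in a range that we determine exactly. In particular, the theorem of [9] needs the strict inequality $f_i<A$.

The comparison with constant and step functions comes from [9] and from the existence-level method. Our constructions use a second ingredient: an S-function of small amplitude is nearly exponential, and the first correction to its error is essentially a Laplace transform of the residuals, evaluated at $1+\gamma$.

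## 2. Existence of the best approximation

We consider observations $f_1,\dots,f_m>0$, $m\ge2$, with equal weights at equally spaced times, as in [9, Remark 2.5]. A change of $b$ and $c$ allows us to take $t_i=i$. The question is whether

$$F(b,c)=\frac12\sum_{i=1}^m\Big[f_i-\frac{A}{(1+be^{-c\gamma i})^{1/\gamma}}\Big]^2$$

attains its infimum over $b,c>0$.

Let $\bar f$ be the mean of the data, and let $\bar f_+$ be the mean of the $m_+$ observations made from the mean time onward. The linear trend has the sign of

$$T=\sum_{i=1}^m i\,(f_i-\bar f).$$

The hypotheses of [9, Theorem 2.4] are $T>0$ (preponderant increase), $f_i\le A$ for all $i$, and

$$\bar f_+\le\sqrt{m/m_+}\;\bar f \tag{2.1}$$

or, if (2.1) fails,

$$\bar f_++\sqrt{\bar f_+^{\,2}-(m/m_+)\bar f^{\,2}}\le A. \tag{2.2}$$

In all proofs we rescale so that $A=1$. We write $M_\gamma\subset(0,1)^m$ for the set of vectors $g=(g_1,\dots,g_m)$ with $g_i=g(i)$ given by (1.2), and we put $S(g)=\sum(f_i-g_i)^2$. A *step* is a vector $(0,\dots,0,a,1,\dots,1)$ with $0\le a\le1$, where either block may be empty.

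The function $\ln g(t)$ is concave, and the numbers $z_i=g_i^{-\gamma}-1=be^{-c\gamma i}$ form a geometric sequence. This gives a useful estimate. If $m\ge3$, $0<\gamma\le\gamma_0$, $g_m\ge\frac12$ and $g_{m-1}\le\frac14$, then

$$g_{m-2}\le\big(2(1-g_m)/\gamma_0\big)^{1/\gamma_0}. \tag{2.3}$$

Indeed, put $\eta=-\ln g_m\le2(1-g_m)\le 1$. Then $z_{m-1}\ge e^\gamma-1$ and, by convexity, $z_m\le\eta(e^\gamma-1)$. Hence $z_{m-2}=z_{m-1}^2/z_m\ge\gamma/\eta$, and

$$g_{m-2}\le(1+\gamma/\eta)^{-1/\gamma}\le(1+\gamma_0/\eta)^{-1/\gamma_0}\le(\eta/\gamma_0)^{1/\gamma_0}.$$

**Example 2.1.** Take the data $1,2,3,100$ and $A=100$. Here $T>0$, condition (2.1) fails, and the left side of (2.2) is less than $87$. Thus the hypotheses of [9] hold. Nevertheless, there is no solution for any $\gamma\le\frac12$.

After rescaling, the step $s=(0,0,0.03,1)$ lies in the closure of $M_\gamma$, and $S(s)=0.0005$. If some $g\in M_\gamma$ had $S(g)\le S(s)$, then (2.3) would apply and give $g_1<g_2\le16(1-g_4)^2$. But then

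$$S(g)-S(s)\ge(1-g_4)^2-0.02g_1-0.04g_2\ge0.04(1-g_4)^2>0.$$

The proof in [9] misses this step because it takes the limiting fitted value at the mean time to lie strictly between $0$ and $A$.

**Definition 2.2.** For given data and given $A$, the *exceptional set* $\mathcal N$ consists of all $\gamma>0$ for which $F$ does not attain its infimum.

**Remark 2.3.** Call the data *increasing* if $f_1\le\dots\le f_m$ and $f_1<f_m$. Such data have $T>0$, so $\mathcal N$ is empty if $f_m<A$. If $f_2\ge A$, then $\mathcal N=(0,\infty)$, because after rescaling the unique point of $[0,1]^m$ nearest to the data is a step. The next theorem treats all remaining increasing data.

**Theorem 2.4.** *Let the times be equally spaced and the weights equal.*

(I) *Let the data be positive and increasing, with $f_2<A\le f_m$, and let $k$ be the last index with $f_k<A$. Put $\gamma_0=\frac12$ if $f_{k+1}=A$, and $\gamma_0=1$ if $f_{k+1}>A$. Then $\mathcal N$ is a relatively open subset of $(0,\gamma_0]$ with finitely many components.*

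(II) *Let $A>0$ and $\lambda\ge1$. Put $\gamma_0=\frac12$ if $\lambda=1$, and $\gamma_0=1$ otherwise. Let $N$ be any relatively open subset of $(0,\gamma_0]$ with finitely many components. For every sufficiently large $m$ there are data*

$$0<f_1<\dots<f_{m-1}<A,\qquad f_m=\lambda A,$$

*which satisfy (2.1) and have $\mathcal N=N$.*

For $\lambda=1$ these data satisfy all the hypotheses of [9, Theorem 2.4]. If we keep the data below $A$ and reverse the trend instead, the bound $\gamma_0$ disappears.

**Theorem 2.5.** *Let the times be equally spaced and the weights equal.*

(I) *If $0<f_i<A$ for all $i$ and $T<0$, then $\mathcal N$ is an open subset of $(0,\infty)$ with finitely many components.*

(II) *For every $A>0$ and every open set $N\subset(0,\infty)$ with $\nu<\infty$ components, there are such data with $m\le4\nu+7$ and $\mathcal N=N$.*

By an *elementary formula* we mean a finite formula built from real constants, arithmetic operations, $\exp$, $\ln$, inequalities, logical connectives and quantifiers over real numbers. Roots and real powers can be expressed in this way.

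**Corollary 2.6.** *There are no integer $d$, statistics $\sigma_1,\dots,\sigma_d$ and elementary formula $\mathcal C$ such that, for all sample sizes, data and $\gamma>0$, a solution exists if and only if $\mathcal C(\sigma_1,\dots,\sigma_d,\gamma)$ holds. The statistics may be arbitrary real functions of $m$, $A$ and the data, but they may not depend on $\gamma$.*

*This remains true if only strictly increasing data satisfying the hypotheses of [9, Theorem 2.4] are admitted, or if only data with $0<f_i<A$ are admitted.*

**Proof.** The real exponential field is o-minimal [10]. Thus a subset of $\mathbb R$ defined by an elementary formula is a finite union of points and intervals. The number of its components is bounded independently of the values of the other free variables [3, Chapter 3]. By parts (II) of the theorems, the number of components of $\mathcal N$ is unbounded in each of the two classes. □

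A result in a similar spirit is the unbounded number of critical points of the Gaussian mixture likelihood [1].

We now prove parts (I). Call a vector *optimal* if it minimizes $S$ on the closure of $M_\gamma$. Then $\gamma\in\mathcal N$ exactly when no optimal vector belongs to $M_\gamma$.

**Lemma 2.7.** *Let the data be positive, with $f_1,f_2<1$.*

(a) *The closure of $M_\gamma$ consists of $M_\gamma$, the constant vectors in $[0,1]^m$ and the steps. If $\gamma_n\to\gamma>0$ and $g^n\in M_{\gamma_n}$, then all limit points of $(g^n)$ lie in this closure.*

(b) *An optimal step has the form $(0,\dots,0,f_k,1,\dots,1)$, where $f_k$ is in position $k$, $2\le k<m$ and $f_k<1\le f_{k+1}$.*

(c) *If a constant vector is optimal, then its value is $\bar f$, and $T\le0$.*

**Proof.** (a) We have $\ln z_i=\ln b-c\gamma i$. Pass to a subsequence on which $c\gamma$ and all $\ln z_i$ converge in $[-\infty,\infty]$. If $c\gamma\to\infty$, at most one $\ln z_i$ has a finite limit, and we obtain a step. Otherwise we obtain a point of $M_\gamma$ or a constant. Conversely, fixing one $g_k\in(0,1)$ and letting $c\to0$ or $c\to\infty$ gives a dense set of constants and steps.

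(b) Let $s$ be an optimal step. It is nonzero, since otherwise we could raise its last coordinate. Let $s_k$ be its first nonzero coordinate. If $s_k=1$, we could improve $s$ by raising $s_{k-1}$ when $k>1$, or by lowering $s_1$ when $k=1$. So $0<s_k<1$, and hence $s_k=f_k$. For $g\in M_\gamma$,

$$S(g)-S(s)=(f_k-g_k)^2-\Sigma_-+\Sigma_+, \tag{2.4}$$

where

$$\Sigma_-=\sum_{i<k}g_i(2f_i-g_i),\qquad \Sigma_+=\sum_{i>k}\big[(1-g_i)^2+2(f_i-1)(1-g_i)\big].$$

With $z_k=g_k^{-\gamma}-1$ and $j\ge1$,

$$g_{k-j}=e^{-cj}(z_k+e^{-c\gamma j})^{-1/\gamma},\qquad g_{k+j}=(1+z_ke^{-c\gamma j})^{-1/\gamma}. \tag{2.5}$$

Thus, as $c\to\infty$,

$$g_{k-j}\asymp e^{-cj},\qquad 1-g_{k+j}\asymp e^{-c\gamma j}. \tag{2.6}$$

Here $\asymp$ means that the ratio lies between positive constants, locally uniformly in $g_k\in(0,1)$ and $\gamma>0$. If $k=m$ or $f_{k+1}<1$, then (2.4) is negative for $g_k=f_k$ and large $c$, contrary to optimality. Hence $k<m$ and $f_{k+1}\ge1$, which also gives $k\ge2$.

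(c) The constants $0$ and $1$ are excluded by (b), so the value is $\bar f$. By (1.1), $g_i-g_1=cg_1(1-g_1^\gamma)(i-1)+O(c^2)$. Therefore

$$S(g)-S(\bar f)=\sum_i(g_i-\bar f)^2-2cg_1(1-g_1^\gamma)T+O(c^2), \tag{2.7}$$

uniformly for bounded $\gamma$. If $T>0$, this is negative for $g_1=\bar f$ and small $c$. □

**Proof of Theorem 2.4(I).** Put $s=(0,\dots,0,f_k,1,\dots,1)$. By the lemma, no other vector outside $M_\gamma$ can be optimal. Hence

$$\gamma\in\mathcal N\iff S(g)>S(s)\ \text{ for all } g\in M_\gamma. \tag{2.8}$$

For fixed data this is an elementary formula, so $\mathcal N$ has finitely many components by [10].

All terms of $\Sigma_+$ are nonnegative, and (2.6) gives

$$\Sigma_-\asymp e^{-c},\qquad \Sigma_+\asymp e^{-c\gamma/\gamma_0}. \tag{2.9}$$

Taking $g_k=f_k$ and $c$ large in (2.4) shows that $\mathcal N\subset(0,\gamma_0]$.

To prove openness, suppose that $\gamma_n\in(0,\gamma_0]\setminus\mathcal N$ and $\gamma_n\to\gamma^*\in\mathcal N$. Choose $g^n\in M_{\gamma_n}$ with $S(g^n)\le S(s)$. Every limit point of $(g^n)$ is optimal for $\gamma^*$. So $g^n\to s$ and $c_n\to\infty$. If $\gamma^*<\gamma_0$, this contradicts (2.4) and (2.9).

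If $\gamma^*=\gamma_0$, keep $g_k=g_k^n$ and $c=c_n$ fixed, and let $\gamma$ increase from $\gamma_n$ to $\gamma_0$. Differentiation of (2.5) gives

$$\partial_\gamma g_{k-j}=O(e^{-c}),\qquad \partial_\gamma(1-g_{k+j})=-(cj+O(1))(1-g_{k+j}).$$

Consequently $\partial_\gamma S\le O(e^{-c})-(c-O(1))\Sigma_+$. For large $n$ this is negative by (2.9), since $\gamma\le\gamma_0$. We obtain $g\in M_{\gamma_0}$ with $S(g)\le S(s)$, contrary to (2.8). □

**Proof of Theorem 2.5(I).** By the lemma, no step is optimal, and

$$\gamma\in\mathcal N\iff S(g)>S(\bar f)\ \text{ for all } g\in M_\gamma. \tag{2.10}$$

The number of components is finite as before. Suppose that $\gamma_n\notin\mathcal N$ and $\gamma_n\to\gamma^*\in\mathcal N$. Choose $g^n\in M_{\gamma_n}$ with $S(g^n)\le S(\bar f)$. Then $g^n$ tends to the constant $\bar f$, so $c_n\to0$. Since $T<0$, this contradicts (2.7). □

## 3. Data with a prescribed exceptional set

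Let $I$ be $(0,\gamma_0]$ or $(0,\infty)$, and let $N$ be a relatively open subset of $I$ with $\nu$ components. List as $\gamma_1,\dots,\gamma_q$ the endpoints of the components that lie in $I\setminus N$. A common endpoint of two components is listed twice. Then $q\le2\nu$ and, with a suitable sign,

$$N=\{\gamma\in I:P(\gamma)>0\},\qquad P(\gamma)=\pm\prod_{l=1}^q(\gamma-\gamma_l). \tag{3.1}$$

For a smooth function $Q$ of $\gamma$, let $HQ\in\mathbb R^q$ consist of its values at the distinct zeros of $P$ and its derivatives at the double zeros.

We first introduce parameters suited to small amplitudes. For $0<\delta<1$ and $h>0$, substitute $x=h(m-t)$ and $g(t)=\delta w(x)$. Equation (1.1) becomes

$$w'=-vw\big(1-\xi\,\ell_\gamma(w)\big),\qquad w(0)=u, \tag{3.2}$$

where $u=g_m/\delta$, $v=c(1-\delta^\gamma)/h$, and

$$\ell_\gamma(w)=\frac{w^\gamma-1}{\gamma},\qquad \xi=\xi_\delta(\gamma)=\frac{\gamma}{\delta^{-\gamma}-1}\in\Big(0,\frac1{\ln(1/\delta)}\Big]. \tag{3.3}$$

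The pairs $(u,v)\in(0,1/\delta)\times(0,\infty)$ parametrize $M_\gamma$.

Now regard $\xi$ as an independent variable, and put $\ell_0=\ln$. Let $(x,u,v,\gamma)$ range over a compact set with $u>0$ and $x,v,\gamma\ge0$. For small $|\xi|$, the solution of (3.2) is smooth in all its variables. At $\xi=0$ we have $w=ue^{-vx}$ and

$$\partial_\xi w=ue^{-vx}\,v\int_0^x\ell_\gamma(ue^{-vt})\,dt=ue^{-vx}\Big[\frac{u^\gamma(1-e^{-\gamma vx})}{\gamma^2}-\frac{vx}{\gamma}\Big].$$

Hence, if a compactly supported signed measure $\mu$ on $[0,\infty)$ annihilates $e^{-vx}$ and $xe^{-vx}$, then

$$-2\int\partial_\xi w\big|_{\xi=0}\,d\mu=\frac{2u^{1+\gamma}}{\gamma^2}\int e^{-(1+\gamma)vx}\,d\mu. \tag{3.4}$$

At $\gamma=0$ these formulas are understood by continuity. The next lemma turns this first-order information into an exact sign pattern.

**Lemma 3.1.** *Let $\Gamma>0$ exceed all zeros of $P$. Let $U$ be a closed disc in the $(u,v)$-plane, and $Z$ a closed ball about $0$ in $\mathbb R^{q+1}$. Suppose that $J_n(u,v,\xi,\gamma;\zeta)\to J(u,v,\xi,\gamma;\zeta)$ uniformly on $U\times[-\xi_0,\xi_0]\times[0,\Gamma]\times Z$, together with all derivatives in $(u,v,\xi,\gamma)$, and that $D_n(\zeta)\to D(\zeta)$ uniformly on $Z$. Assume that all these functions and derivatives are continuous.*

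*At $\xi=0$, let $J_n$ and $J$ be independent of $\gamma$, and let $J$ have a positive definite Hessian on $U$ and an interior minimum point. Write $E_n(\zeta)$ and $E(\zeta)$ for the minima of $J_n$ and $J$ over $U$ at $\xi=0$. Write $Q(\gamma;\zeta)$ for the value of $\partial_\xi J$ at $\xi=0$ and that minimum point. Assume that*

(i) *$Q(\cdot\,;0)/P$ extends to a positive continuous function on $[0,\Gamma]$;*

(ii) *$E(0)=D(0)$, and $\Phi(\zeta)=\big(E(\zeta)-D(\zeta),\,HQ(\cdot\,;\zeta)\big)$ has an invertible derivative at $0$.*

*Let $\delta_n\to0^+$, and put $V_n(\gamma;\zeta)=\min_UJ_n(u,v,\xi_{\delta_n}(\gamma),\gamma;\zeta)$. Then there are $\zeta_n\to0$ such that, for all large $n$, $E_n(\zeta_n)=D_n(\zeta_n)$ and*

$$\operatorname{sign}\big(V_n(\gamma;\zeta_n)-D_n(\zeta_n)\big)=\operatorname{sign}P(\gamma),\qquad0<\gamma\le\Gamma. \tag{3.5}$$

**Proof.** After decreasing $\xi_0$, and for large $n$, the functions $J_n$ have uniformly positive definite Hessians on $U$ and interior minimum points. By the implicit function theorem, $W_n=\min_UJ_n$ converges uniformly to $W=\min_UJ$, together with all derivatives in $(\xi,\gamma)$. Also $\partial_\xi W=Q$ at $\xi=0$. Put

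$$Q_n(\gamma;\zeta)=\frac{V_n(\gamma;\zeta)-E_n(\zeta)}{\xi_{\delta_n}(\gamma)}=\int_0^1(\partial_\xi W_n)\big(t\xi_{\delta_n}(\gamma),\gamma;\zeta\big)\,dt.$$

By (3.3), $Q_n\to Q$ uniformly on $(0,\Gamma]\times Z$. The derivatives of $\xi_{\delta_n}$ tend to zero on compact subsets of $(0,\Gamma]$. On these subsets, therefore, the first two $\gamma$-derivatives of $Q_n$ also converge uniformly.

It follows that the continuous maps $\Phi_n=(E_n-D_n,HQ_n)$ tend uniformly to $\Phi$, and $\Phi(0)=0$. Any sufficiently small closed ball about $0$ is mapped into itself by $\zeta\mapsto\zeta-\Phi'(0)^{-1}\Phi_n(\zeta)$ once $n$ is large. Brouwer's theorem gives zeros $\zeta_n\to0$ of $\Phi_n$.

Let $\gamma_l$ be a zero of $P$ of multiplicity $j\in\{1,2\}$. The function $Q_n(\cdot\,;\zeta_n)$ vanishes there to order at least $j$. By (i), for large $n$ its $j$th derivative has the sign of $P^{(j)}(\gamma_l)$ on a fixed neighbourhood of $\gamma_l$. Taylor's formula gives (3.5) on that neighbourhood. Outside these neighbourhoods, (3.5) follows from (i) and uniform convergence. □

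**Proof of Theorem 2.4(II).** We take a long, low, nearly exponential record followed by one large observation. Its amplitude is chosen so that an exponential and a step fit equally well.

*Step 1: the residual.* For a polynomial $r$, put

$$\hat r(\gamma)=\int_0^1r(x)e^{-(1+\gamma)x}\,dx.$$

If $r\ne0$, the number of real zeros of $\hat r$, counted with multiplicity, is at most the number of sign changes of $r$ in $(0,1)$. This is Laguerre's rule (see [7, Part V]). It follows by induction from Rolle's theorem: if $r$ changes sign at $x_0$, then $e^{-\gamma x_0}(e^{\gamma x_0}\hat r)'$ is the transform of $(x_0-x)r$, which has one sign change fewer.

By linear algebra, there is $r_0\ne0$ of degree at most $q+2$ such that $\hat r_0$ vanishes at the $q+2$ zeros of $\gamma^2P(\gamma)$, with multiplicity. The rule leaves no room for further zeros. We choose the sign of $r_0$ so that $\hat r_0/(\gamma^2P)>0$ on $\mathbb R$.

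Let $\mathcal P$ be the space of polynomials $a$ of degree at most $q+1$ with $\hat a(0)=\hat a'(0)=0$. By the same rule, $a\mapsto H\hat a$ is an isomorphism from $\mathcal P$ onto $\mathbb R^q$.

Norms in this proof are taken in $L^2(0,1)$. Define $\alpha_0>0$ by $\alpha_0^2\|e^{-x}\|^2=2\lambda-1$, and put

$$\varphi(x)=\alpha e^{-x}+r(x),\qquad r=r_0+a,\qquad \zeta=(\alpha-\alpha_0,a)\in\mathbb R\times\mathcal P.$$

Choose a small closed disc $U$ about $(\alpha_0,1)$ in the open positive quadrant. Then multiply $r_0$ by a small positive number and restrict $\zeta$ to a small ball $Z$. In this way we arrange that:

(A) $\varphi>0$ and $\varphi'<0$ on $[0,1]$, and $\int_0^{1/2}\varphi<\frac23\int_0^1\varphi$.

(B) The function $\|\varphi-ue^{-vx}\|^2$ has a positive definite Hessian on $U$. Its only global minimum point in $u>0$, $v\ge0$ is $(\alpha,1)$, which is interior to $U$.

Indeed, both statements hold for $\varphi=\alpha_0e^{-x}$. For (A) use $e^{1/2}<2$. For (B), the Hessian at $(\alpha_0,1)$ is twice the Gram matrix of two independent functions. Moreover, $\|\alpha_0e^{-x}-ue^{-vx}\|$ is bounded away from zero outside the interior of $U$, since convergence at two distinct points $x$ forces convergence of $(u,v)$. These properties survive small perturbations. The minimum point is then $(\alpha,1)$, because $r$ is orthogonal to $e^{-x}$ and $xe^{-x}$.

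*Step 2: the data.* Put $n=m-1$, $h=1/n$, $\delta=\delta_n=n^{-1/2}$, and

$$f_m=\lambda,\qquad f_{m-j}=\delta\varphi(j/n),\quad j=1,\dots,n.$$

For large $n$ these data are positive and strictly increasing, and $f_{m-1}<1$. They satisfy (2.1), since by (A)

$$\frac{\bar f_+}{\bar f}\to\frac{2\int_0^{1/2}\varphi}{\int_0^1\varphi}<\frac43<\sqrt2,$$

uniformly on $Z$.

The sums of squares of the curve (3.2) and of the step $s=(0,\dots,0,f_{m-1},1)$ are

$$J_n=(\lambda-\delta u)^2+\frac1n\sum_{j=1}^n\big(\varphi(j/n)-w(j/n)\big)^2,\qquad D_n=(\lambda-1)^2+\frac1n\sum_{j=2}^n\varphi(j/n)^2.$$

They converge, in the sense of Lemma 3.1 with $\Gamma=2$, to $J=\lambda^2+\|\varphi-w\|^2$ and $D=(\lambda-1)^2+\|\varphi\|^2$. Orthogonality and (3.4) give

$$E-D=2\lambda-1-\alpha^2\|e^{-x}\|^2,\qquad Q=2\alpha^{1+\gamma}\gamma^{-2}\,\hat r(\gamma).$$

Hypothesis (i) holds by the choice of $r_0$. We have $E(0)=D(0)$, and $\Phi'(0)$ is block diagonal with invertible blocks by the choice of $\mathcal P$. Thus (ii) holds. From now on we take $\zeta=\zeta_n$, so that (3.5) holds.

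*Step 3: exclusion of all other curves.* We claim that for large $n$ and all $\gamma\in(0,\gamma_0]$, every $g\in M_\gamma$ with $S(g)\le D_n$ has $(u,v)\in U$.

Suppose that there are counterexamples for infinitely many $n$, with rescaled functions $w_n$ and parameters $(u_n,v_n)$. By (2.4),

$$(1-g_m)(2\lambda-1-g_m)+(f_{m-1}-g_{m-1})^2+\sum_{i\le m-2}g_i(g_i-2f_i)\le0. \tag{3.6}$$

Since $S(g)$ and $\sum f_i^2$ are bounded, so is $\sum g_i^2=n^{-1}\sum_{j=0}^nw_n(j/n)^2$. As $w_n$ decreases, it follows that $w_n(x)\le Cx^{-1/2}$ on $(0,1]$.

Assume first that $w_n(x)\to0$ for every $x\in(0,1]$. By (3.6) and dominated convergence,

$$(1-g_m)^2+g_{m-1}^2\le2\sum_{i<m}f_ig_i\le2\max\varphi\int_0^1w_n\to0.$$

Thus (2.3) applies for large $n$. Log-concavity gives $g_{i-1}/g_i\le g_{m-1}/g_m\le\frac12$. Therefore

$$2\sum_{i\le m-2}f_ig_i\le4f_{m-2}\,g_{m-2}=O(\delta)\,(1-g_m)^{1/\gamma_0}.$$

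The first term of (3.6) equals $(1-g_m)^2$ if $\lambda=1$, and is at least $2(\lambda-1)(1-g_m)$ if $\lambda>1$. Since $g_m<1$, the left side of (3.6) is positive for large $n$, a contradiction.

Otherwise, along a subsequence, $w_n(x_1)\ge\varepsilon$ for some $x_1\in(0,1]$ and $\varepsilon>0$. By monotonicity and log-concavity,

$$\varepsilon\le u_n\le\frac{w_n(x_1/2)^2}{w_n(x_1)}\le\frac{2C^2}{\varepsilon x_1}.$$

Hence $\ell_\gamma(w_n)$ is bounded above, and (3.2), (3.3) give $w_n'\le-v_nw_n/2$ for large $n$. Thus $\varepsilon\le u_ne^{-v_nx_1/2}$, and $(v_n)$ is bounded too.

Along a further subsequence, $(u_n,v_n)\to(u,v)$ with $u>0$ and $v\ge0$, and the limit is not interior to $U$. Then $w_n\to ue^{-vx}$ uniformly on $[0,1]$. For $\zeta=0$ we obtain

$$\lambda^2+\|\varphi-ue^{-vx}\|^2\le D(0)=E(0),$$

contrary to (B). The claim follows.

By the claim and (2.8), a number $\gamma\in(0,\gamma_0]$ is exceptional exactly when $V_n>D_n$. By (3.5) and (3.1), this means $\gamma\in N$. Part (I) excludes all $\gamma>\gamma_0$. □

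**Proof of Theorem 2.5(II).** This time we make an exponential and a constant fit equally well. The number of observations stays fixed while $\delta\to0$.

*Step 1: the residual.* Put $p=q+3$ and $m=2p+1\le4\nu+7$. Sums over $j$ run from $0$ to $2p$. For a small $y\in(0,1)$, let

$$\Pi(z)=(z-y)^2(z\pm2y)\prod_{l=1}^q(z-y^{1+\gamma_l}),\qquad K(z)=\sum_{l=0}^p(4py)^{p-l}z^l.$$

Choose the sign so that $\Pi(y^{1+\gamma})/(\gamma^2P(\gamma))>0$ for $\gamma\ge0$.

Write $\Pi K=\sum\rho_jz^j$, so that $\rho_{2p}=1$. The coefficient of $z^{p-i}$ in $\Pi$ has modulus at most $(4py)^i/(2^ii!)$. Since $\sum_{i\ge1}1/(2^ii!)<1$, multiplication gives

$$|\rho_j|\le2(4py)^{2p-j}\ \text{ for all } j,\qquad \rho_j>0\ \text{ for } j\ge p. \tag{3.7}$$

Put $\varphi_j=y^j+\tau\rho_j$, where $\tau$ is determined by

$$\sum\varphi_j=\Big(m\sum y^{2j}\Big)^{1/2}. \tag{3.8}$$

As $y\to0$, we have $\tau\to\tau_0=\sqrt m-1>1$ and $\varphi\to\varphi^0=(1,0,\dots,0,\tau_0)$. For small $y$, all $\varphi_j$ are positive by (3.7). Since $\tau_0>1$, we also have

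$$\sum j(\varphi_j-\bar\varphi)>0, \tag{3.9}$$

where $\bar\varphi$ is the mean of the $\varphi_j$.

For $0\le z\le1$,

$$\min_{u\ge0}\sum(\varphi_j-uz^j)^2=\sum\varphi_j^2-\Lambda(z),\qquad \Lambda(z)=\frac{(\sum\varphi_jz^j)^2}{\sum z^{2j}}.$$

For $\varphi^0$ we have $\Lambda(0)=\Lambda(1)=1$, $\Lambda''(0)=-2$ and $\Lambda'(1)=2p(\tau_0-1)/(\tau_0+1)>0$. Moreover, $\Lambda<1$ on $(0,1)$. Indeed, the inequality of arithmetic and geometric means gives $\sum_{0<j<2p}z^{2j}\ge(2p-1)z^{2p}$. Since $\tau_0^2+2\tau_0=2p$, it follows that

$$\sum z^{2j}-(1+\tau_0z^{2p})^2\ge(\tau_0^2-1)(z^{2p}-z^{4p})>0.$$

Hence there is $\varepsilon>0$ such that, for all $\varphi$ near $\varphi^0$, we have $\Lambda''<0$ on $[0,\varepsilon]$, $\Lambda'>0$ on $[1-\varepsilon,1]$, and $\Lambda<\Lambda(1)$ in between.

Fix a sufficiently small $y<\varepsilon$. Since $\Pi$ has a double zero at $y$, we have $\Lambda'(y)=0$. By (3.8), $\Lambda(y)=\sum y^{2j}=\Lambda(1)$. Therefore:

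(C) The function $\sum(\varphi_j-uz^j)^2$ has exactly two global minimum points in $u\ge0$, $0\le z\le1$, namely $(1,y)$ and $(\bar\varphi,1)$. Its Hessian at $(1,y)$ is positive definite.

*Step 2: the data.* Let $\zeta$ be a polynomial of degree at most $q$, in a small ball $Z$. Redefine $\varphi$ by

$$\sum(\varphi_j-y^j)z^j=R(z):=\tau\Pi(z)K(z)+(z-y)^2\zeta(z).$$

Put $h=1$, $\delta=\delta_n=1/n$ and $f_{m-j}=\delta\varphi_j$. For large $n$ we have $0<f_i<1$, and (3.9) gives $T<0$. After division by $\delta^2$, the sums of squares of the curve (3.2) and of the constant $\bar f$ are

$$J_n=J=\sum(\varphi_j-w(j))^2,\qquad D_n=D=\sum(\varphi_j-\bar\varphi)^2.$$

Put $v_0=-\ln y$, and take a small closed disc $U\subset\{0<u<2,\ v>0\}$ about $(1,v_0)$. If $Z$ is small, then at $\xi=0$ the Hessian of $J$ is positive definite on $U$, and the minimum point is $(1,v_0)$. By orthogonality and (3.4),

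$$E-D=\frac1m\Big(\sum\varphi_j\Big)^2-\sum y^{2j},\qquad Q=2\gamma^{-2}R(y^{1+\gamma}).$$

Hypothesis (i) holds by the choice of $\Pi$, and $E(0)=D(0)$ by (3.8). If $\Phi'(0)\zeta=0$, then $\zeta$ vanishes at $1$ and at the $q$ points $y^{1+\gamma_l}$, with multiplicity. Hence $\zeta=0$, which proves (ii).

Fix $\Gamma>1$ exceeding all $\gamma_l$, and take $\zeta=\zeta_n$ from Lemma 3.1. Then $E=D$, and (3.5) holds.

*Step 3: large asymmetry coefficients.* We extend (3.5) to $\gamma\ge\Gamma$. Put $\theta=\delta^\gamma$, so that $c=v/(1-\theta)$. Formula (1.2) reads

$$w(j)=ue^{-cj}\big[1-\theta u^\gamma(1-e^{-c\gamma j})\big]^{-1/\gamma}.$$

Uniformly for $(u,v)\in U$ and $\gamma\ge1$, this gives

$$J=\sum(\varphi_j-ue^{-cj})^2+\theta\,G(u,c)+O(4^\gamma\theta^2),$$

where

$$G(u,c)=-\frac{2u^{1+\gamma}}{\gamma}\sum(\varphi_j-ue^{-cj})\big(e^{-cj}-e^{-(1+\gamma)cj}\big).$$

For large $n$, the pair $(u,c)$ lies in a fixed disc slightly larger than $U$. On this disc the gradient of $G$ is $O(2^\gamma)$, and the first sum is at least $E+\kappa|(u,c)-(1,v_0)|^2$ for some $\kappa>0$. Complete the square to obtain a lower bound, and take $(u,c)=(1,v_0)$ for an upper bound. The result is

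$$V_n-D=\theta\,G(1,v_0)+O(4^\gamma\theta^2)=\frac{2\theta}{\gamma}\Big[R(y^{1+\gamma})+O\big(\gamma(4\delta)^\gamma\big)\Big].$$

The error in the brackets tends to zero uniformly in $\gamma\ge\Gamma$. The polynomial $\Pi K$ has no zero on $[0,y^{1+\Gamma}]$, and $\zeta_n\to0$. Hence, for large $n$, (3.5) holds for every $\gamma>0$.

*Step 4: exclusion of all other curves.* Suppose that for infinitely many $n$ there are $\gamma>0$ and a curve with $J\le D$ and $(u,v)\notin U$. Then $u=w(0)$ is bounded. It is also bounded away from zero, because $0<w(j)\le u$ and $D=\sum\varphi_j^2-m\bar\varphi^2$. Pass to a subsequence with $u\to u^*>0$ and $e^{-v}\to z^*\in[0,1]$.

We have $\xi_\delta(\gamma)\ell_\gamma(w)\to0$, uniformly for $\gamma>0$ and for $w$ in compact subsets of $(0,\infty)$. For $\gamma\le1$ this follows from (3.3). For $\gamma\ge1$ it follows from the expression $\delta^\gamma(w^\gamma-1)/(1-\delta^\gamma)$.

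Thus (3.2) gives $w'=-vw(1+o(1))$ as long as $w$ exceeds any fixed positive level. Since $w$ decreases, $w(j)\to u^*(z^*)^j$ for every $j$, also when $z^*=0$. By (C), the pair $(u^*,z^*)$ is $(1,y)$ or $(\bar\varphi,1)$.

The first possibility contradicts $(u,v)\notin U$. In the second, $v\to0$ and $w(j)-u=-v\bar\varphi\,(j+o(1))$. By (3.9),

$$J-D\ge-2\sum(\varphi_j-\bar\varphi)(w(j)-u)=2v\bar\varphi\Big[\sum j(\varphi_j-\bar\varphi)+o(1)\Big]>0,$$

again a contradiction.

For large $n$, therefore, (2.10) shows that $\gamma$ is exceptional exactly when $V_n>D$. By Steps 2 and 3, this means $\gamma\in N$. □

**Remark 3.2.** The proof of Theorem 2.4(II) gives no explicit bound for $m$. We have not classified the exceptional sets of data below $A$ with $T=0$, or of non-monotone data that reach $A$. Corollary 2.6 applies to every class of data containing one of the two constructed families, and in particular to the class with arbitrary weights and times considered in [9].
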